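# Softsign, Sharpened: Tight Rates for SoftSignum and SoftMuon at Every Temperature and Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

`SoftSignum` and `SoftMuon` pass a momentum buffer through a saturating map controlled by a temperature $\tau$. Their known non-convex guarantee contains a noise floor $(1-\beta)\sigma^2$, which responds neither to the learning rate nor to the temperature. We determine the worst-case value of the same convergence criterion up to universal constants. The true floor is $\min\{(1-\beta)\sigma^2,\ \tau^2(1-\beta)^2\sigma^4\}$. Our upper bound extends to every strongly convex regularizer. For the two optimizers, it also allows effective steps up to $1/L$ at any momentum and noise of infinite variance. A lower bound on quadratics matches each of its four terms. Consequently, the optimal complexity is attained at every momentum value $\beta$, including $\beta=0$, once the temperature is chosen accordingly.

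## 1 Introduction

We study the problem
$$\min_{\theta\in\mathbb R^d}f(\theta),$$
where $f$ is $L$-smooth and is accessed through unbiased stochastic gradients $g_k$. Feoktistov et al. (2026) introduced `SoftSignum` and `SoftMuon` as smooth versions of sign and spectral descent. They analysed both through the update
$$m_k=\beta m_{k-1}+(1-\beta)g_k,\qquad \theta_{k+1}=\theta_k+\delta\arg\min_{u}\Big\{\langle m_k,u\rangle+\frac1\tau V(u)\Big\},\tag{1}$$
with $m_{-1}=0$ and a strongly convex regularizer $V$. Their measure of progress is
$$\mathcal R_K=\frac1K\sum_{k=0}^{K-1}\frac1{\tau^2}\,\mathbb E\,V^*(-\tau\nabla f(\theta_k)),$$
where $V^*$ is the Fenchel conjugate.

Write $\alpha=1-\beta$ and $\eta=\delta\tau$, and let $\Delta\ge f(\theta_0)-\inf f$. For noise of variance $\sigma^2$, their main theorem states that
$$\eta L\le\frac12\min\Big\{1,\frac\alpha\beta\Big\}\quad\Longrightarrow\quad \mathcal R_K\le\frac{\Delta}{\eta K}+\alpha\sigma^2+\frac{\|\nabla f(\theta_0)\|^2}{\alpha K}.\tag{2}$$
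This guarantee has three limitations.

1) **A floor that ignores the temperature.** The optimizers were designed to converge better as $\tau$ decreases. The term $\alpha\sigma^2$ cannot show this, and at fixed $\beta$ the bound never tends to zero.

2) **A step tied to the momentum.** The admissible range of $\eta$ shrinks to zero as $\beta\to1$.

3) **Finite variance.** The bound gives nothing for heavy-tailed noise, although such noise is a main motivation for saturating updates.

We remove all three. For `SoftSignum` and `SoftMuon` with $\eta L\le1$ and $K\ge 8(\frac1\alpha+\frac1{\eta L})$, we prove that the worst case over all dimensions, objectives and oracles is
$$\sup\mathcal R_K\ \asymp\ \frac{\Delta}{\eta K}+\frac{L\Delta}{\alpha K}+L\eta\sigma^2+\min\{\alpha\sigma^2,\ \tau^2\alpha^2\sigma^4\}.\tag{3}$$

Our contributions are the following.

1) **Sharper upper bound.** Theorem 2.5 implies (2), up to a constant, for every regularizer that (2) covers. It lowers the floor when the update map is close to linear near the origin.

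2) **Matching lower bound.** Theorem 3.1 shows that no term of (3) can be improved.

3) **Optimal tuning at any momentum.** Corollaries 2.6 and 2.7 give a whole range of optimal parameters, both for finite variance and for finite $p$-th moments.

4) **General norms.** Appendix D gives a momentum bound with no dimension-dependent factor.

## 2 Generalized Framework and Convergence

### 2.1 Generalized Update

The norm $\|\cdot\|$ is Euclidean except in Appendix D. Put $\Phi(y)=V^*(-y)$ and $\psi=\nabla\Phi$. The parameter update in (1) is then
$$\theta_{k+1}=\theta_k-\delta\,\psi(\tau m_k).$$
The main examples have the form $\Phi(y)=\sum_i\varphi(y_i)$.

**(i) Momentum SGD:** $\varphi'(t)=t$.

**(ii) `SoftSignum`:** $\varphi'(t)=\tanh t$.

**(iii) Algebraic `SoftSignum`:** $\varphi'(t)=t/\sqrt{1+t^2}$. Its spectral version is `SoftMuon`.

**(iv) Clipped momentum:** $\varphi'(t)=\max\{-1,\min\{t,1\}\}$.

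Two objects attached to $V$ enter the analysis. With $\mathcal D$ the domain of $V$, they are
$$M=\sup_{y\ne0}\frac{\|\psi(y)-y\|}{\|y\|^2}\in[0,\infty],\qquad H(y)=\sup_{u\in\mathcal D-\mathcal D}\Big\{\langle y,u\rangle-\frac12\|u\|^2\Big\}.$$
The number $M$ measures nonlinearity: $M=0$ in (i), and $M\le1$ in (ii)–(iv). The function $H$ is at most $\frac12\|y\|^2$. In (ii)–(iv) it is a Huber function and grows only linearly.

### 2.2 Convergence Analysis

**Assumption 2.1 (Regularizer).** $V:\mathbb R^d\to[0,\infty]$ is closed and $1$-strongly convex, and $V(0)=0$.

**Assumption 2.2 (Smoothness).** The gradient of $f$ is $L$-Lipschitz, and the deterministic starting point satisfies $f(\theta_0)-\inf f\le\Delta$.

**Assumption 2.3 (Noise).** Let $\mathcal F_k$ be the history before $g_k$ is drawn, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The noise $\zeta_k=g_k-\nabla f(\theta_k)$ satisfies
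$$\mathbb E_k\zeta_k=0,\qquad \mathbb E_kH(\tau\alpha\zeta_k)\le\tfrac12\tau^2\alpha^2\sigma^2.$$

The usual bound $\mathbb E_k\|\zeta_k\|^2\le\sigma^2$ implies the second condition. The next assumption is needed only for steps outside the range of (2). It holds in all four examples (Lemma A.2).

**Assumption 2.4 (Subquadratic growth).** $\Phi$ is even, and $\Phi(sy)\le s^2\Phi(y)$ for all $y$ and all $s\ge1$.

**Theorem 2.5 (Convergence rate).** *Let Assumptions 2.1–2.3 hold, with $\beta\in[0,1)$ and $\eta L\le1$. If $\eta L>\alpha$, suppose also that Assumption 2.4 holds. There is a universal constant $C$ such that, for every $K\ge1$,*
$$\mathcal R_K\le C\left[\frac{\Delta}{\eta K}+\frac{L\Delta}{\alpha K}+L\eta\sigma^2+\min\{\alpha\sigma^2,\ M^2\tau^2\alpha^2\sigma^4\}\right].$$
*For $M=\infty$, the minimum is read as $\alpha\sigma^2$.*

*Proof.* See Appendix B. ∎

**Corollary 2.6 (Iteration complexity).** *Let Assumptions 2.1–2.3 hold with $M\le1$, and let $0<\varepsilon\le\sigma$. Choose $\eta=\varepsilon^2/(L\sigma^2)$ and any $\alpha\le1$ with*
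$$\frac{\varepsilon^2}{\sigma^2}\le\alpha\le\max\Big\{\frac{\varepsilon^2}{\sigma^2},\ \frac{\varepsilon}{\tau\sigma^2}\Big\}.$$
*Then $\mathcal R_K\le4C\varepsilon^2$ whenever $K\ge L\Delta\sigma^2/\varepsilon^4$.*

*Proof.* We have $\eta L\le\alpha$, and each of the four terms is at most $\varepsilon^2$. ∎

**Corollary 2.7 (Heavy tails).** *Consider any of (ii)–(iv) under Assumption 2.2. Suppose that $\mathbb E_k\zeta_k=0$ and $\mathbb E_k\|\zeta_k\|_p^p\le\sigma_p^p$ for some $p\in(1,2]$. For $0<\varepsilon\le\sigma_p$, put $\varrho=(\varepsilon/\sigma_p)^{p/(p-1)}$. Choose any $\alpha\in[\varrho,1]$, and set $\tau=\varrho/(\alpha\varepsilon)$ and $\eta=\varrho/L$. Then*
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(\theta_k)\|=O(\varepsilon)\qquad\text{whenever}\qquad K\ge\frac{L\Delta}{\varepsilon^2}\Big(\frac{\sigma_p}{\varepsilon}\Big)^{p/(p-1)}.$$

*Proof.* By Lemma A.2, Assumption 2.3 holds with $\sigma^2=4(\tau\alpha)^{p-2}\sigma_p^p=4\varepsilon^2/\varrho$. The four terms of Theorem 2.5 are then at most $\varepsilon^2$, $\varepsilon^2$, $4\varepsilon^2$ and $16\varepsilon^2$. Since $\tau\varepsilon\le1$, Lemma A.1(d) with $s=\tau\varepsilon$ bounds the average gradient norm by $\varepsilon+6\mathcal R_K/\varepsilon$. ∎

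### 2.3 Discussion of the Convergence Rate

**Comparison with (2).** The step condition in (2) implies $\eta L\le\alpha$. In that range Assumption 2.4 is not needed, and every term of Theorem 2.5 is at most a term of (2). The improvement can be unbounded:

- Fix $\beta$ and $\delta$, and take $\tau=K^{-1/2}$. Theorem 2.5 gives $O(K^{-1/2})$, while (2) stays above $\alpha\sigma^2$.
- Fix $\tau$, and take $\alpha=K^{-1/4}$ and $\eta L=K^{-1/2}$. Theorem 2.5 gives $O(K^{-1/2})$, while (2) gives $O(K^{-1/4})$.

The order $\varepsilon^{-4}$ for the best tuning is already optimal (Arjevani et al., 2023). What changes is the set of parameters that attain it.

**Role of the temperature.** The temperature has two effects. Through $\delta\tau$ it sets the step, as in (2). Through $\tau(1-\beta)$ it sets the bias: saturating the momentum at level $1/\tau$ costs as much as clipping the stochastic gradient at level $1/(\tau\alpha)$. At a fixed temperature, an averaging window $1/\alpha$ of order $\tau\sigma^2/\varepsilon$ is therefore enough. Bound (2) asks for $\sigma^2/\varepsilon^2$.

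**Why the floor is smaller.** The proof of (2) pays for the full variance $\alpha\sigma^2$ of the momentum error. However, the part of the update that is linear in this error averages out along the trajectory. The remainder is a bias of size $\tau\alpha\sigma^2$, which enters $\mathcal R_K$ squared. The main difficulty is that the iterate depends on the noise stored in the buffer. Lemma B.6 controls this dependence, and the cost is absorbed by the terms $\Delta/(\eta K)$ and $L\eta\sigma^2$.

### 2.4 Matrix Extensions

Identify matrices with vectors through the Frobenius inner product, and let
$$\Phi(Y)=\sum_i\varphi(s_i(Y)),$$
where $s_i(Y)$ are the singular values. Lemma A.2 verifies the assumptions for these regularizers, so all results above apply to `SoftMuon`. In Corollary 2.7, $\|\cdot\|_p$ becomes the Schatten norm.

A one-column matrix gives radial clipping, with moments measured in the Euclidean norm. In that setting, the exponent $(3p-2)/(p-1)$ of Corollary 2.7 matches the lower bound of J. Zhang et al. (2020).

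## 3 Tightness of the Rate

**Theorem 3.1 (Lower bound).** *Consider (ii) or (iii), applied to coordinates or to singular values. Let $L,\Delta,\delta,\tau>0$, $\sigma\ge0$ and $\beta\in[0,1)$ satisfy $\eta L\le1$, and let $K\ge8(\frac1\alpha+\frac1{\eta L})$. Then there exist a dimension, a convex quadratic $f$ with a starting point satisfying Assumption 2.2, and bounded i.i.d. centered noise of variance at most $\sigma^2$, such that*
$$\mathcal R_K\ge c\left[\frac{\Delta}{\eta K}+\frac{L\Delta}{\alpha K}+L\eta\sigma^2+\min\{\alpha\sigma^2,\ \tau^2\alpha^2\sigma^4\}\right].$$
*The constant $c>0$ is universal.*

*Proof.* See Appendix C. ∎

Theorems 2.5 and 3.1 together prove (3). In the range of Theorem 3.1, they also show that the conditions on $\eta$ and $\alpha$ in Corollary 2.6 are necessary, up to constants, for the optimal complexity.

Some parameter such as $M$ is unavoidable. Rescaled copies of (ii) satisfy Assumption 2.1 with arbitrarily large $M$ (Appendix B.1), and their floor is of order $\alpha\sigma^2$.

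## 4 Related Work

**Soft sign and spectral updates.** The update (1), the criterion and the two regularizers come from Feoktistov et al. (2026). Jiang et al. (2026) analyse spectral clipping of the momentum for convex constrained problems. Using the objective plus a convex function of the momentum as an energy goes back to Hamiltonian descent (Maddison et al., 2018) and Lion-$\mathcal K$ (Chen et al., 2024). Mustafi et al. (2026) develop a Hamiltonian view of regularized Muon. Lemma B.1 is a stochastic version of this energy argument.

**Clipping bias.** The closest result is due to Koloskova et al. (2023). For momentum-free SGD with Euclidean clipping at level $c$, they prove a tight gradient-norm floor $\min\{\sigma,\sigma^2/c\}$. They also allow $(L_0,L_1)$-smoothness, which we do not treat. Our floor reduces to the square of theirs when $\beta=0$ and $\tau=1/c$, and our lower bound adapts their rare-jump noise. Their argument treats one step at a time and relies on fresh noise, which is not available when the nonlinearity acts on a buffer. B. Zhang et al. (2020) analyse momentum clipping under almost surely bounded noise. Our treatment of the buffer is in the spirit of the Poisson-equation method of stochastic approximation (Benveniste et al., 1990). We know of no earlier tight floor for a nonlinearity applied after momentum.

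**Linear and normalized momentum.** It is well known that linear momentum SGD has no floor (Yan et al., 2018; Liu et al., 2020). Optimal heavy-tailed rates are known for normalized, sign and spectral methods (Liu & Zhou, 2025; Yu et al., 2026; Hübler et al., 2026), with $\beta\to1$ or growing batches. Corollary 2.7 attains the same exponent with one sample per step, along the whole interval from that regime to $\beta=0$.

## 5 Conclusion

We determined the worst-case rate of `SoftSignum` and `SoftMuon` up to constants. The noise floor depends on the temperature, and lowering the temperature can replace lengthening the momentum.

As in (2), the temperature is constant and there is no weight decay, so the quantile schedule used in practice is not covered. The constant $C$ is large and has not been optimized. The lower bound lets the dimension depend on the parameters.

## Appendix A. Properties of the Regularizers

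Write $D(y',y)=\Phi(y')-\Phi(y)-\langle\psi(y),y'-y\rangle$ and $q(t)=\min\{t,t^2\}$. Under Assumption 2.1, $\Phi$ is convex, differentiable and nonnegative, with $\Phi(0)=0$ and $\psi(0)=0$.

**Lemma A.1.** *Under Assumption 2.1, the following hold for all $y$ and $b$.*

*(a) $\frac12\|\psi(y+b)-\psi(y)\|^2\le D(y+b,y)\le H(b)\le\frac12\|b\|^2$.*

*(b) $\frac12\|\psi(y)\|^2\le\Phi(y)\le H(y)$. Moreover,*
$$\langle y,\psi(y)\rangle\ge\Phi(y)+\tfrac12\|\psi(y)\|^2,\qquad|\langle b,\psi(y)\rangle|\le H(b)+\tfrac12\|\psi(y)\|^2.$$

*(c) $H$ is even and convex, $H(0)=0$, and $H(sb)\le s^2H(b)$ for $s\ge1$. Moreover,*
$$H(y+b)\le2H(y)+2H(b),\qquad H(y+b)\le H(y)+\langle\nabla H(y),b\rangle+2H(b).$$

*(d) If $M\le1$, then $\Phi(y)\ge q(\|y\|)/6$, and $\|y\|\le s+6\Phi(y)/s$ for every $s\in(0,1]$.*

*Proof.* (a) Let $u=\psi(y)$ and $v=\psi(y+b)$. The function $F(w)=\langle y+b,w\rangle-V(-w)$ is $1$-strongly concave and is maximized at $v$. Hence
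$$D(y+b,y)=F(v)-F(u)\ge\tfrac12\|v-u\|^2.$$
The same lower bound holds for $D(y,y+b)$, and the two divergences sum to $\langle b,v-u\rangle$. Therefore
$$D(y+b,y)\le\langle b,v-u\rangle-\tfrac12\|v-u\|^2\le H(b),$$
because $v-u\in\mathcal D-\mathcal D$.

(b) Apply (a) to $D(y,0)$ and to $D(0,y)$. The last inequality follows from $\pm\psi(y)\in\mathcal D-\mathcal D$.

(c) The set $\mathcal B=\mathcal D-\mathcal D$ is convex and symmetric. Substituting $u=sw$ in the definition of $H$ gives $H(sb)\le s^2H(b)$. Convexity then gives $H(y+b)\le2H(y)+2H(b)$.

Next, $H$ is the conjugate of $\frac12\|\cdot\|^2$ restricted to the closure of $\mathcal B$. Apply (a) to this regularizer. Since $\mathcal B-\mathcal B=2\mathcal B$, the Bregman divergence of $H$ is at most $4H(b/2)\le2H(b)$.

(d) Integrating $\psi$ along $[0,y]$ gives $\Phi(y)\ge\frac12\|y\|^2-\frac13\|y\|^3$. This proves the first claim for $\|y\|\le1$, and convexity extends it to $\|y\|>1$. The second claim follows from $t\le s+q(t)/s$. ∎

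**Lemma A.2.** *Examples (i)–(iv) and their spectral versions satisfy Assumptions 2.1 and 2.4, with $M\le1$. In (ii)–(iv), $H(y)\le2\|y\|_p^p$ for all $p\in[1,2]$.*

*Proof.* In every case $\varphi'$ is odd, nondecreasing and $1$-Lipschitz, so $\varphi^*$ is $1$-strongly convex. Concavity of $\varphi'$ on $[0,\infty)$ gives $\varphi(st)\le s^2\varphi(t)$ for $s\ge1$.

We also have $|t-\varphi'(t)|\le t^2$. For (ii) and (iii), this follows from $|t-\varphi'(t)|\le\min\{|t|,|t|^3/2\}$. Hence $\|\psi(y)-y\|\le(\sum_iy_i^4)^{1/2}\le\|y\|^2$.

In (ii)–(iv) we have $\mathcal D=[-1,1]^d$, so
$$H(y)\le\sum_i\min\{y_i^2/2,\ 2|y_i|\}\le2\|y\|_p^p.$$

For matrices we use the following result of Lewis (1995). Let $F$ be closed, convex, and invariant under permutations and sign changes. Then $F\circ s$ is convex and has conjugate $F^*\circ s$. If $F$ is differentiable, the gradient of $F\circ s$ is obtained by applying $\nabla F$ to the singular values. Applied to $\sum_i(\varphi^*(u_i)-u_i^2/2)$, this result gives strong convexity. The other computations carry over with $s_i(Y)$ in place of $y_i$. ∎

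## Appendix B. Proof of the Upper Bound

### B.1 Normalization

We use two changes of scale.

First, replacing $(f,g_k,\tau)$ by $(\tau f,\tau g_k,1)$ preserves the iterates. It multiplies $L$, $\Delta$ and $\sigma$ by $\tau$, and it multiplies both sides of the theorem by $\tau^2$.

Second, for $\lambda>0$, replace $(V,\tau,\delta)$ by $(\lambda^2V(\cdot/\lambda),\lambda\tau,\delta/\lambda)$. This preserves the iterates, $\mathcal R_K$, $\eta$ and all assumptions, and it changes $M$ to $M/\lambda$.

We may therefore assume that $\tau=1$ and that either $M\le1$ or $M=\infty$. For $0<M<\infty$ take $\lambda=M$. For $M=0$, let $\lambda\downarrow0$ in the final bound.

Define
$$\ell=L\delta\le1,\qquad\kappa=\frac\ell\alpha,\qquad\kappa_+=\max\{1,\kappa\},\qquad A=\frac\Delta{\delta K},\qquad\nu=\alpha\sigma^2.$$
The target is
$$\mathcal R_K\le C\big[A+\kappa A+\kappa\nu+\min\{\nu,\nu^2\}\big],\tag{4}$$
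with $\nu$ in place of the minimum when $M=\infty$. Assumption 2.3 now reads $\mathbb E_kH(\alpha\zeta_k)\le\alpha\nu/2$.

Write $G_k=\nabla f(\theta_k)$ and $u_k=\psi(m_k)$. For any sequence $Z$, put $\overline Z=\frac1K\sum_{k=0}^{K-1}\mathbb EZ_k$. Thus $\mathcal R_K=\overline{\Phi(G)}$. Sequences other than $\theta$ are zero at index $-1$.

All expectations below are finite. Indeed, if $\theta_0,\dots,\theta_k$ are square integrable, then Lemma A.1(a,c) gives $\mathbb EH(m_k)<\infty$. By Lemma A.1(b), $u_k$ and $\theta_{k+1}$ are then square integrable. The same part of the lemma controls inner products with the noise.

### B.2 Energy and Momentum Error Bounds

**Lemma B.1 (Energy).** *We have*
$$\overline{\Phi(m)}\le A+\nu,\qquad\overline{\|u\|^2}\le2(A+\nu),\qquad\overline{\langle G,u\rangle}\le A+\ell(A+\nu).$$

*Proof.* Summing the descent inequality for $f$ gives
$$\overline{\langle G,u\rangle}\le A+\tfrac\ell2\,\overline{\|u\|^2}.\tag{5}$$
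The momentum recursion gives
$$\alpha\langle G_k,u_k\rangle=\alpha\langle m_k,u_k\rangle+\beta\langle m_k-m_{k-1},u_k\rangle-\langle\alpha\zeta_k,u_k\rangle.$$
By convexity, $\langle m_k-m_{k-1},u_k\rangle\ge\Phi(m_k)-\Phi(m_{k-1})$. These differences have a nonnegative sum.

The vector $y_k=m_k-\alpha\zeta_k$ is $\mathcal F_k$-measurable, so Lemma A.1(a) gives
$$\mathbb E\langle\alpha\zeta_k,u_k\rangle=\mathbb E\langle\alpha\zeta_k,\psi(m_k)-\psi(y_k)\rangle=\mathbb E\big[D(m_k,y_k)+D(y_k,m_k)\big]\le\alpha\nu.$$
Together with Lemma A.1(b), this yields
$$\overline{\langle G,u\rangle}\ge\overline{\Phi(m)}+\tfrac12\overline{\|u\|^2}-\nu.$$
Comparing with (5) proves the first claim. The second follows from $\|u_k\|^2\le2\Phi(m_k)$, and the third follows from (5). ∎

For $a\in[\alpha,1]$, define the averaging operator $(S_az)_k=a\sum_{j=0}^k(1-a)^{k-j}z_j$, so that $m=S_\alpha g$. Put
$$x^a=S_aG,\qquad n^a=S_a\zeta,\qquad v^a_k=G_k-x^a_{k-1}.$$
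Then $x_k^a$ is $\mathcal F_k$-measurable, and
$$G_k-x_k^a=(1-a)v_k^a,\qquad x_k^a-x_{k-1}^a=av_k^a.$$
We omit the superscript when $a=\alpha$. In particular, $m_k=x_k+n_k$.

**Lemma B.2 (Drift and noise).** *For $a\in[\alpha,1]$,*
$$\overline{\|v^a\|^2}\le4\kappa A+4(\ell/a)^2(A+\nu),\qquad\mathbb EH(n_k^a)\le(a/\alpha)\,\nu.$$

*Proof.* Unrolling the recursion gives
$$v^a_k=(1-a)^kG_0+\sum_{j=1}^k(1-a)^{k-j}(G_j-G_{j-1}).$$
We have $\|G_0\|^2\le2L\Delta$ and $\|G_j-G_{j-1}\|\le\ell\|u_{j-1}\|$. By Young's convolution inequality,
$$\overline{\|v^a\|^2}\le\frac{4L\Delta}{aK}+\frac{2\ell^2}{a^2}\,\overline{\|u\|^2}.$$
Lemma B.1 and $a\ge\alpha$ give the first claim.

For the second claim, Lemma A.1(c) gives
$$\mathbb E_kH(n_k^a)\le H\big((1-a)n^a_{k-1}\big)+2\,\mathbb E_kH(a\zeta_k)\le(1-a)H(n^a_{k-1})+a^2\nu/\alpha.\tag{6}$$
Take expectations and iterate. ∎

**Lemma B.3 (Coarse rate).** *For every $V$, we have $\mathcal R_K\le18\kappa_+^2(A+\nu)$. If $\kappa>1$ and Assumption 2.4 holds, then $\mathcal R_K\le24\kappa(A+\nu)$.*

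*Proof.* Lemma A.1(a,b) gives
$$\Phi(y+b)\le2\Phi(y)+2H(b).\tag{7}$$
Since $G_k=m_k+\beta v_k-n_k$, we obtain
$$\Phi(G_k)\le2\Phi(m_k)+2\|v_k\|^2+4H(n_k).$$
Lemmas B.1 and B.2 now prove the first bound.

For the second bound, we compare $G$ with a faster average that the algorithm never computes. Let $a=\alpha\sqrt\kappa=\sqrt{\alpha\ell}\le1$ and $\tilde m=S_ag$. Substituting $g_j=(m_j-\beta m_{j-1})/\alpha$ gives
$$\tilde m_k=\frac a\alpha\Big[m_k-(a-\alpha)\sum_{j<k}(1-a)^{k-1-j}m_j\Big].$$
Thus $\tilde m_k=\sum_{i=0}^kc_im_{k-i}$, with coefficients independent of $k$ and $\sum_i|c_i|\le\Gamma:=2\sqrt\kappa$. Convexity, $\Phi(0)=0$ and Assumption 2.4 give
$$\Phi(\tilde m_k)\le\sum_i\frac{|c_i|}\Gamma\,\Phi(\Gamma m_{k-i})\le\Gamma\sum_i|c_i|\,\Phi(m_{k-i}).$$
Hence $\overline{\Phi(\tilde m)}\le4\kappa(A+\nu)$.

Finally, $G_k=\tilde m_k+(1-a)v_k^a-n_k^a$. Convexity and Assumption 2.4 give
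$$\Phi(G_k)\le3\big[\Phi(\tilde m_k)+\tfrac12\|v_k^a\|^2+H(n_k^a)\big].$$
Since $(\ell/a)^2=\kappa$, Lemma B.2 yields
$$\mathcal R_K\le3\big[4\kappa(A+\nu)+2\kappa A+2\kappa(A+\nu)+\sqrt\kappa\,\nu\big]\le24\kappa(A+\nu).\qquad∎$$

### B.3 Cancellation of the Linear Noise Term

In this subsection $M\le1$. Define
$$\chi(n)=\frac n{\sqrt{1+\|n\|^2}},\qquad W(n)=\min\{H(n),\sqrt{H(n)}\}.$$
The map $\chi$ is a bounded substitute for the noise. The function $W$ is quadratic near zero, but $W(n_k)$ is square integrable even when the variance is infinite. Lemma A.1(b,d) gives
$$\|\chi(n)\|^2\le\min\{1,\|n\|^2\}\le6W(n)\le6H(n).\tag{8}$$

**Lemma B.4 (Pointwise expansion).** *With $C_1=1728$, all $x$ and $n$ satisfy*
$$\langle x,\psi(x+n)\rangle\ge\tfrac12\Phi(x)+\langle x,\chi(n)\rangle-C_1\|x\|W(n).$$

*Proof.* Let $R=\psi(x+n)-\psi(x)-\chi(n)$. We have $\langle x,\psi(x)\rangle\ge\Phi(x)\ge\frac16\|x\|\min\{1,\|x\|\}$. It therefore suffices to prove
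$$\|R\|\le\tfrac1{12}\min\{1,\|x\|\}+C_1W(n).$$
Lemma A.1(a) and (8) give $\|R\|\le(\sqrt2+\sqrt6)\sqrt{H(n)}\le4\sqrt{H(n)}$. If $H(n)\ge1/6$, this is at most $4\sqrt6\,W(n)$.

Otherwise $\|n\|<1$, $W(n)=H(n)$ and $\|n\|^2\le6W(n)$. There are two cases.

- If $\|x\|\ge1/36$, use $4\sqrt{H(n)}\le\frac1{432}+1728H(n)$.
- If $\|x\|<1/36$, use $M\le1$ and $\|n-\chi(n)\|\le\frac12\|n\|^3$ to get
$$\|R\|\le\|x+n\|^2+\|x\|^2+\tfrac12\|n\|^3\le3\|x\|^2+3\|n\|^2\le\tfrac1{12}\|x\|+18W(n).\qquad∎$$

**Lemma B.5 (Forgetting).** *For every $k\ge0$,*
$$\mathbb E_kW(n_k)\le(1-\alpha/2)W(n_{k-1})+\alpha\nu,$$
$$\|\mathbb E_k\chi(n_k)-\beta\chi(n_{k-1})\|\le12\alpha W(n_{k-1})+9\alpha\nu.$$

*Proof.* The function $w(t)=\min\{t,\sqrt t\}$ is concave, increasing and $1$-Lipschitz. It satisfies $w(\beta t)\le\sqrt\beta\,w(t)\le(1-\alpha/2)w(t)$. Jensen's inequality and (6) with $a=\alpha$ prove the first claim.

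With $\phi=\sqrt{1+\|n\|^2}$, the Jacobian of $\chi$ is $\phi^{-1}I-\phi^{-3}nn^\top$. It has norm at most $1$. Its derivative in any unit direction has norm at most $6\|n\|\phi^{-3}\le6$. Hence
$$\|\chi(y+b)-\chi(y)-\nabla\chi(y)b\|\le3q(\|b\|)\le18H(b).$$
Taking $y=\beta n_{k-1}$ and $b=\alpha\zeta_k$ gives
$$\|\mathbb E_k\chi(n_k)-\chi(\beta n_{k-1})\|\le9\alpha\nu.$$
Finally, put $\xi=(1+\beta^2\|n\|^2)/(1+\|n\|^2)$. By (8),
$$\|\chi(\beta n)-\beta\chi(n)\|=\|\chi(\beta n)\|\,(1-\sqrt\xi)\le1-\xi\le2\alpha\|\chi(n)\|^2\le12\alpha W(n).\qquad∎$$

**Lemma B.6 (Decoupling).** *Suppose $\kappa\le1$. Put $B=A+\kappa\nu$ and $X=\overline{\|x\|}$. Then $\overline{\|v\|^2}\le8\kappa B$, and*
$$\overline{\|x\|W(n)}\le6B+2\nu X,\qquad\big|\overline{\langle x,\chi(n)\rangle}\big|\le117B+33\nu X.$$

*Proof.* The bound on $v$ follows from Lemma B.2. Define
$$T_k=\mathbb E\big[\|x_k\|W(n_k)\big],\qquad U_k=|\mathbb E\langle x_k,\chi(n_k)\rangle|,\qquad J_k=\mathbb E\big[\|v_k\|\sqrt{H(n_{k-1})}\big].$$
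By Cauchy–Schwarz and Lemma B.2, $\overline J\le\sqrt{8\kappa B\nu}\le3B$.

Since $x_k-x_{k-1}=\alpha v_k$ and $W\le\sqrt H$, we have
$$\mathbb E\big[\|x_k\|W(n_{k-1})\big]\le T_{k-1}+\alpha J_k.$$
By (8), we also have
$$|\mathbb E\langle x_k,\chi(n_{k-1})\rangle|\le U_{k-1}+\sqrt6\,\alpha J_k.$$
The vector $x_k$ is $\mathcal F_k$-measurable, so Lemma B.5 gives
$$T_k\le(1-\alpha/2)T_{k-1}+\alpha J_k+\alpha\nu\,\mathbb E\|x_k\|,$$
$$U_k\le(1-\alpha)U_{k-1}+15\alpha J_k+12\alpha T_{k-1}+9\alpha\nu\,\mathbb E\|x_k\|.$$
Sum over $k$ and use $T_{-1}=U_{-1}=0$. This yields
$$\overline T\le2\overline J+2\nu X,\qquad\overline U\le15\overline J+12\overline T+9\nu X,$$
which are the stated bounds after inserting $\overline J\le3B$. ∎

### B.4 Proof of Theorem 2.5

Let $C_2=21000$ and $\nu_0=1/(12C_2)$. Lemma B.3 already proves (4) if $\kappa>1$, if $M=\infty$, or if $\nu=0$. It also proves (4) if $\nu>\nu_0$, because then $\nu\le\min\{\nu,\nu^2\}/\nu_0$.

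It remains to treat $M\le1$, $\kappa\le1$ and $0<\nu\le\nu_0$. Here $\ell\le\kappa$ and $\kappa(A+\nu)\le B$. Since $x_k=G_k-\beta v_k$, Lemmas B.1 and B.6 give
$$\overline{\langle x,u\rangle}\le A+\ell(A+\nu)+\sqrt{8\kappa B\cdot2(A+\nu)}\le6B.$$
Apply Lemma B.4 to $u_k=\psi(x_k+n_k)$, average, and use Lemma B.6. We get
$$\overline{\Phi(x)}\le2\big[6B+117B+33\nu X+C_1(6B+2\nu X)\big]\le C_2(B+\nu X).$$
Lemma A.1(d) with $s=12C_2\nu\le1$ gives
$$C_2\nu X\le12C_2^2\nu^2+\tfrac12\overline{\Phi(x)}.$$
Therefore $\overline{\Phi(x)}\le2C_2B+24C_2^2\nu^2$.

Finally, (7) gives $\Phi(G_k)\le2\Phi(x_k)+\|v_k\|^2$. Hence
$$\mathcal R_K\le(4C_2+8)(A+\kappa\nu)+48C_2^2\nu^2,$$
which proves (4). ∎

## Appendix C. Proof of the Lower Bound

We normalize $\tau=1$ and keep the notation of Appendix B. It suffices to give, for each of $A$, $\kappa A$, $\kappa\nu$ and $\min\{\nu,\nu^2\}$, an instance on which $\mathcal R_K$ is at least a universal multiple of that term.

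Every instance has $f(\theta)=\frac\lambda2\|\theta\|^2$ with $\lambda\le L$. Its starting point and noise are multiples of the all-ones vector $\mathbf 1$. For the spectral methods, replace $\mathbf 1$ by the $d\times d$ identity matrix. The dynamics and the criterion are then identical.

### C.1 The Noise Floor

Assume $\sigma>0$. Let $r(t)=t-\varphi'(t)$. This function is odd and nondecreasing, with $|r(t)|\le t^2$ and $\rho:=r(1/4)>0$. Set
$$\nu_1=\min\{\nu,\rho/8\},\qquad d=\lfloor\nu/\nu_1\rfloor,\qquad\lambda=L,\qquad\theta_0=0.$$
Let $b_k$ be i.i.d. Bernoulli variables with mean $\alpha\nu_1$, and put
$$\zeta_k=\alpha^{-1}(b_k-\alpha\nu_1)\mathbf 1.$$
The variance is at most $d\nu_1/\alpha\le\sigma^2$. All coordinates evolve identically, so we follow one of them.

We have $n_k=\sum_{j\le k}\beta^{k-j}(b_j-\alpha\nu_1)\ge-\nu_1$. Thus, for every $k$,
$$r(n_k)\ge-\nu_1^2\ge-\rho\nu_1/8.$$

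Now let $k\ge1/(2\alpha)$. At least $1/(2\alpha)$ indices $j$ satisfy $0\le k-j\le1/(2\alpha)$, and each of them has $\beta^{k-j}\ge1/2$. With probability at least $1-e^{-\nu_1/2}\ge\nu_1/4$, one of them has $b_j=1$. On that event, $n_k\ge\frac12-\nu_1\ge\frac14$. Hence
$$\mathbb E\,r(n_k)\ge\rho\nu_1/4-\nu_1^2\ge\rho\nu_1/8.$$

At most $1/\alpha$ indices lie below $1/(2\alpha)$. Since $\mathbb En_j=0$, every $k\ge4/\alpha$ therefore satisfies
$$-\sum_{j<k}\mathbb E\,\varphi'(n_j)=\sum_{j<k}\mathbb E\,r(n_j)\ge\frac{\rho\nu_1k}{16}.$$

Put $Y=\overline{|G|}$. Then $\sum_{j<K}\mathbb E|x_j|\le KY$. Moreover, $G_k=-\ell\sum_{j<k}\varphi'(x_j+n_j)$, and $\varphi'$ is $1$-Lipschitz. For $K/2\le k<K$, it follows that
$$\mathbb EG_k\ge\ell K\Big(\frac{\rho\nu_1}{32}-Y\Big).$$
There are at least $K/3$ such indices, and $\ell K\ge8$. If $Y\le\rho\nu_1/64$, averaging would give $Y\ge\frac83\cdot\rho\nu_1/64$, a contradiction. Hence $Y>\rho\nu_1/64$.

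By Jensen's inequality and Lemma A.1(d),
$$\mathcal R_K\ge d\,\varphi(Y)\ge\frac d6\Big(\frac{\rho\nu_1}{64}\Big)^2.$$
Finally, $d\nu_1^2\ge\nu\nu_1/2\ge\frac\rho{16}\min\{\nu,\nu^2\}$, which gives the required term.

### C.2 The Remaining Terms

These terms already occur for linear momentum. We transfer them by spreading a scalar instance over many coordinates.

Take $G_0=z_0\mathbf 1/\sqrt d$ with $z_0^2\le2\lambda\Delta$, and take $\zeta_k=\omega_k\mathbf 1/\sqrt d$. The $\omega_k$ are either all zero or i.i.d. uniform on $\{\pm\sigma\}$. As $d\to\infty$,
$$\sqrt d\,\varphi'(t/\sqrt d)\to t,\qquad d\,\varphi(t/\sqrt d)\to t^2/2$$
locally uniformly in $t$. There are finitely many steps and noise paths. Thus $\mathcal R_K\to\frac1{2K}\sum_{k<K}\mathbb Ez_k^2$, where
$$z_{k+1}=z_k-\gamma\mu_k,\qquad\mu_k=\beta\mu_{k-1}+\alpha(z_k+\omega_k),\qquad\gamma=\lambda\delta,\qquad\mu_{-1}=0.\tag{9}$$
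It suffices to bound this limit from below and then take $d$ large.

**The term $A$.** Take $\omega=0$, $\gamma=1/(4K)\le\ell$, and $z_0^2=2\lambda\Delta=A/2$. With $Z=\max_{k<K}|z_k|$, we have $|z_k-z_0|\le Z/4$ for $k<K$. Thus $Z\le\frac43|z_0|$ and $|z_k|\ge\frac23|z_0|$. The limit is at least $A/9$.

**An oscillation estimate.** From now on take $\gamma=\ell$. Suppose $\kappa>16$, so that $\alpha<1/16$. The characteristic polynomial of (9) is $t^2-(1+\beta-\alpha\ell)t+\beta$. Its roots are $\sqrt\beta\,e^{\pm i\vartheta}$ with $\vartheta\in(0,\pi/2)$ and
$$2\sqrt\beta\,(1-\cos\vartheta)=\alpha\ell-(1-\sqrt\beta)^2\in\big[\tfrac{15}{16}\alpha\ell,\ \alpha\ell\big].$$
It follows that $4\alpha^2\le\sin^2\vartheta\le2\alpha\ell$.

Let $N=\lceil1/\alpha\rceil$. For $k<N$ we have $\beta^k\ge1/4$. For every phase $\vartheta_0$, summing the geometric series gives
$$\sum_{k<N}\beta^k\cos^2(k\vartheta+\vartheta_0)\ge\frac14\Big(\frac N2-\frac1{2\sin\vartheta}\Big)\ge\frac1{16\alpha}.\tag{10}$$

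**The term $\kappa A$.** For $\kappa\le16$, the bound $A/9$ suffices. Otherwise take $\omega=0$ and $z_0^2=2L\Delta$. Then $z_k=P\beta^{k/2}\cos(k\vartheta+\vartheta_0)$ for some $P$ with $|P|\ge|z_0|$. By (10), the limit is at least $L\Delta/(16\alpha K)=\kappa A/16$.

**The term $\kappa\nu=\ell\sigma^2$.** Take $z_0=0$ and the random signs. Write $z_k=-\sum_{j<k}h_j\omega_{k-1-j}$, so that $\mathbb Ez_k^2=\sigma^2\sum_{j<k}h_j^2$. Let $N'=\lceil1/\alpha+1/\ell\rceil$. We claim that
$$\sum_{j<N'}h_j^2\ge\ell/72.$$

If $\kappa>16$, then $h_j=\alpha\ell\,\beta^{j/2}\sin((j+1)\vartheta)/\sin\vartheta$. Estimate (10) gives the lower bound $\ell/32$.

If $\kappa\le16$, let $z^\circ$ be the noiseless solution of (9) started from $1$. The sequence $z^\circ-1$ solves (9) with starting value $0$ and $\omega\equiv1$. Hence $\sum_{j<k}h_j=1-z_k^\circ$.

Suppose that $z_k^\circ>1/2$ for all $k\le N'$. Its momentum would then be at least $(1-\beta^{k+1})/2$ at step $k$, and so
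$$z^\circ_{N'}\le1-\tfrac\ell2\,(N'-1/\alpha)\le\tfrac12,$$
a contradiction. Thus $\sum_{j<k}h_j\ge1/2$ for some $k\le N'$. Cauchy–Schwarz and $N'\le18/\ell$ prove the claim.

Since $K\ge2N'$, the limit is at least $\ell\sigma^2/288$. This completes the proof of Theorem 3.1. ∎

## Appendix D. Extension to General Norms

For a general norm, the momentum bound of Feoktistov et al. (2026, Appendix C) contains a norm-equivalence factor that can grow with $d$. This factor can be avoided by using $V^*$ itself to measure the accumulated noise. Smooth potentials of this kind are a standard tool for vector martingales (Juditsky & Nemirovski, 2008).

**Theorem D.1.** *Let $\|\cdot\|$ be any norm, with dual norm $\|\cdot\|_*$. Suppose that Assumption 2.1 holds in this norm, that $f(\theta_0)-\inf f\le\Delta$, and that*
$$\|\nabla f(\theta)-\nabla f(\theta')\|_*\le L\|\theta-\theta'\|,\qquad\mathbb E_k\zeta_k=0,\qquad\mathbb E_k\|\zeta_k\|_*^2\le\sigma^2.$$
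*Let $\eta L\le1$ and $\kappa_+=\max\{1,\eta L/\alpha\}$. Then*
$$\frac1K\sum_{k<K}\frac9{\tau^2}\,\mathbb E\,V^*\Big(-\frac\tau3\nabla f(\theta_k)\Big)\le15\kappa_+^2\Big(\frac\Delta{\eta K}+\alpha\sigma^2\Big).$$
*Under Assumption 2.4, we also have $\mathcal R_K\le24\kappa_+\big(\frac\Delta{\eta K}+\alpha\sigma^2\big)$.*

*Proof.* Take $\tau=1$. The proofs of Lemma A.1(a,b), Lemma B.1 and the drift bound in Lemma B.2 apply with $\frac12\|\cdot\|_*^2$ in place of $H$. Steps are measured in $\|\cdot\|$ and gradients in $\|\cdot\|_*$.

For the noise, smoothness and convexity of $\Phi$ give
$$\mathbb E_k\Phi(-n_k^a)\le(1-a)\Phi(-n^a_{k-1})+\tfrac12a^2\sigma^2.$$
Hence $\mathbb E\Phi(-n_k^a)\le a\sigma^2/2$. By convexity,
$$3\Phi(G_k/3)\le\Phi\big((S_ag)_k\big)+\tfrac12\|v^a_k\|_*^2+\Phi(-n_k^a).$$
For $a=\alpha$, the average of the right side is at most $5\kappa_+^2(A+\nu)$. This proves the first claim.

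Under Assumption 2.4, we have $\Phi(G_k)\le9\Phi(G_k/3)$, which settles the case $\kappa\le1$. For $\kappa>1$, take $a=\alpha\sqrt\kappa$. The bound $\overline{\Phi(S_ag)}\le4\kappa(A+\nu)$ in the proof of Lemma B.3 does not depend on the norm. The right side therefore averages to at most $8\kappa(A+\nu)$, which gives the second claim. ∎
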